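# Minimax Rates for Skew-Laplace-Normal Mixtures with Separated Scales: A Square-Root Law in the Number of Components

Claude

*Autonomous unpublished manuscript*

The Skew-Laplace-Normal density is built from a Laplace density and a normal distribution function. We ask whether its mixtures are as hard to estimate as the mixtures of these two parent families. We consider at most $p\ge2$ components with parameters in a compact set. The scales are unknown, any two are either equal or at least a fixed distance apart, and their range can hold $p$ such values. For a common skewness $\alpha$ we find the exact minimax rate $n^{-1/q}$ for the mixing distribution in Wasserstein distance. For all but finitely many $\alpha$ the exponent is $q=\lfloor\sqrt{8p+4}\rfloor-1$, and $q\le4\sqrt p$ for every $\alpha\neq0$. For Laplace components it is $4\lfloor2p/3\rfloor-1$, and for normal components it is known to be at least $4p-2$. The square-root order persists when each scale $\omega$ has its own unknown skewness, provided the ratios $|\alpha|/\omega$ are separated from each other and from zero. A minimum distance estimator attains our upper bounds. The penalized maximum likelihood estimator over the same space attains them up to a logarithmic factor.

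**Keywords:** Skew-Laplace-Normal mixtures, minimax rate, Wasserstein distance, penalized maximum likelihood estimator, non-regularity

## INTRODUCTION

Finite mixtures describe data that come from several subpopulations, and skewed components are used when the subpopulations are asymmetric. Doğru and Arslan [1] proposed mixtures of the Skew-Laplace-Normal (SLN) density

$$f_{SLN}(y;\xi,\omega,\alpha)=\frac1\omega e^{-|y-\xi|/\omega}\,\Phi\Big(\alpha\frac{y-\xi}{\omega}\Big),\tag{1}$$

with location $\xi$, scale $\omega$ and skewness $\alpha$. A mixing distribution $G=\sum_{k=1}^p\pi_k\delta_{(\xi_k,\omega_k,\alpha_k)}$ gives the density $f_G=\int f_{SLN}\,dG$. W. Wu and X. Yang [2] introduced a penalized maximum likelihood estimator (PMLE) of $G$. They studied its consistency when $p$ is only an upper bound on the order, but gave no rate in that case.

For smooth components, rates deteriorate quickly with $p$. Following Chen [3], Heinrich and Kahn [4] obtained the minimax rate $n^{-1/(4p-2)}$ for strongly identifiable one-parameter families. Y. Wu and P. Yang [5] attained it for normal location mixtures by a moment method. Normal mixtures with unequal variances are treated in [6,7], and Ho and Nguyen [8] showed that skewing the normal density creates further singularities. These theories require derivatives in the location, which (1) lacks at its cusp. Laplace mixtures with a common scale and infinitely many components are studied by Gao and van der Vaart [9] and by Bariletto, Le, Rinaldo and Ho [10]. A common scale excludes the cancellation between different scales that drives our results.

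Does the product (1) inherit the difficulty of its Laplace factor or that of its normal factor? We show that, for large $p$, it is much easier than both when the parameters are bounded, the skewness is common and nonzero, and the scales are equal or separated. The table gives the exponent $q$ of the minimax rate $n^{-1/q}$ in the setting of Theorem 1.

| Components | $q$ | $p=3$ | $p=5$ | $p=10$ | $p=50$ |
|---|---|---|---|---|---|
| normal [4,5] | at least $4p-2$ | 10 | 18 | 38 | 198 |
| Laplace ($\alpha=0$) | $4\lfloor 2p/3\rfloor-1$ | 7 | 11 | 23 | 131 |
| SLN, all but finitely many $\alpha$ | $\lfloor\sqrt{8p+4}\rfloor-1$ | 4 | 5 | 8 | 19 |

We know of no earlier mixture model whose exponent grows like $\sqrt p$.

The square root comes from a count of atoms. Two mixtures are hard to distinguish only if they agree both in the tails and near the cusps. Because of the normal factor, agreement in the tails to order $r$ needs about $r$ atoms at each scale involved. Because of the Laplace factor, cancelling the cusps to order $r$ needs a number of scales proportional to $r$. So the number of atoms needed is of order $r^2$, and only $2p$ are available. The main work is to prove that no other arrangement of atoms does better.

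Section 2 gives the lemmas and the parameter space. Section 3 states the rates and the inverse inequality behind them. Section 4 treats the estimators. All proofs are in the Appendix.

## PRELIMINARIES

### Technical Lemmas

Fix $p\ge2$ and $B>0$. Put $\lambda=1/\omega$ and, as in [2], $\eta=\alpha/\omega$. We call $\sigma=(\lambda,\eta)$ the *shape* of a component and write

$$K_\sigma(x)=\lambda e^{-\lambda|x|}\Phi(\eta x),\qquad K_\sigma^\pm(x)=\lambda e^{\mp\lambda x}\Phi(\eta x),$$

$$J_\sigma(x)=K_\sigma^+(x)-K_\sigma^-(x)=-2\lambda\sinh(\lambda x)\Phi(\eta x).$$

The $i$th derivative of $K_\sigma$ jumps by $J_\sigma^{(i)}(0)$ at the origin. The odd part of $J_\sigma$ is $-\lambda\sinh(\lambda x)$, so

$$J_\sigma^{(2i-1)}(0)=-\lambda^{2i},\qquad i\ge1.\tag{2}$$

Let $\mathcal M$ be the linear span of the functions $Pe^Q$, where $P$ and $Q$ are real polynomials.

**Lemma 1.** Let $(\lambda_k,\eta_k,\xi_k)$ be finitely many distinct real triples with $\eta_k>0$, and let $P_k$ be polynomials. If $\sum_kP_k(y)e^{-\lambda_ky}\Phi(\eta_k(y-\xi_k))\in\mathcal M$, then every $P_k$ is zero.

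For a signed measure $\nu$ on $[-B,B]$ with distribution function $F$, put $\|\nu\|_*=\int_{-B}^{B+1}|F|$. Part (i) of the next lemma and its proof adapt the moment comparison of [5] to signed measures.

**Lemma 2.** Suppose that $\nu$ has $N\le2p$ atoms and $|F|\le1$.

(i) $\|\nu\|_*^{\max(N-1,1)}\le C\max_{0\le i<2p}|\int\xi^i\,d\nu|$.

(ii) If $N\le2$, then $\|\nu\|_*\le C\max_\pm|\int e^{\pm\lambda\xi}d\nu|$, uniformly for $\lambda$ in a compact subset of $(0,\infty)$.

Let $e_1(\alpha)<e_2(\alpha)<\cdots$ be the degrees of the nonzero Taylor terms of $\sinh(x)\Phi(\alpha x)$ at $0$.

**Lemma 3.** Let $\sigma_1,\dots,\sigma_s$ be shapes with $\lambda_1<\dots<\lambda_s$. For $c\in\mathbb R^s\setminus\{0\}$, let $m(c)$ be the order of the zero of $\sum_jc_jJ_{\sigma_j}$ at $0$.

(i) Always $1\le m(c)\le2s-1$, and some $c$ has $m(c)\ge s$.

(ii) If the shapes have a common skewness $\alpha$, then $\max_cm(c)=e_s(\alpha)$. Every maximizer has nonzero entries of alternating signs and satisfies $\sum_jc_j\ne0$.

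### Choice of Parameter Space

Let $\mathcal S$ be a nonempty family of nonempty finite sets of shapes. We always assume Condition 1, together with one of Conditions 2 and 3.

**Condition 1.** $\mathcal S$ is compact in the Hausdorff metric. There is $\rho>0$ such that different shapes in the same $S\in\mathcal S$ have scales at least $\rho$ apart.

**Condition 2** (skew case). Within each $S\in\mathcal S$, the numbers $|\eta|$ are nonzero and distinct.

**Condition 3** (Laplace case). Every shape has $\eta=0$.

Let $\Gamma$ be the set of probability measures with at most $p$ atoms that are supported on $[-B,B]\times S$ for some $S\in\mathcal S$. The set $S$ is unknown. Locations may be arbitrarily close, weights may be arbitrarily small, and several components may share a shape.

The main example is the family $\mathcal S_\alpha$ of all sets of shapes with skewness $\alpha$ and $\rho$-separated scales in $[\omega_-,\omega_+]\subset(0,\infty)$. It satisfies Condition 2 if $\alpha\ne0$ and Condition 3 if $\alpha=0$. For a second example, let the shapes range over a compact set on which $\alpha\ne0$, and require both $\omega$ and $|\alpha|/\omega$ to be $\rho$-separated.

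Let $m_s$ be the largest value of $m(c)$ obtainable from at most $s$ shapes of one $S\in\mathcal S$. Define

$$q=\begin{cases}\displaystyle\max_{1\le s\le p}\min\{2m_s+1,\ 2\lfloor2p/s\rfloor-2\}&\text{under Condition 2},\\[2mm] 2m_{\lfloor2p/3\rfloor}+1&\text{under Condition 3}.\end{cases}\tag{3}$$

In both cases $q\ge3$. Constants may depend on $p$, $B$ and $\mathcal S$.

## MINIMAX RATES FOR THE MIXING DISTRIBUTION

Let $W$ be the Wasserstein distance of order one in the coordinates $(\xi,\lambda,\eta)$. Using $(\xi,\omega,\alpha)$ changes it only by bounded factors. For $n$ independent observations from $f_G$, put

$$R_n=\inf_{\hat G}\sup_{G\in\Gamma}E_GW(\hat G,G).$$

### The Rate When the Skewness Is Common

**Theorem 1.** Let $\mathcal S=\mathcal S_\alpha$ with $\omega_+-\omega_-\ge(p-1)\rho$. Then $R_n\asymp n^{-1/q}$, with $q$ as follows.

(i) If $\alpha\ne0$, then
$$q=\max_{1\le s\le p}\min\{2e_s(\alpha)+1,\ 2\lfloor2p/s\rfloor-2\},\qquad \lfloor\sqrt{8p+4}\rfloor-1\le q\le4\sqrt p.$$

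(ii) For all $\alpha$ outside a finite set of algebraic numbers depending only on $p$,
$$q=\lfloor\sqrt{8p+4}\rfloor-1.$$

(iii) If $\alpha=0$, then $q=4\lfloor2p/3\rfloor-1$.

Nonzero exceptional values do occur. The coefficient of $x^4$ in $\sinh(x)\Phi(\alpha x)$ is proportional to $\alpha(1-\alpha^2)$, so $e_4(\pm1)=5$. For $p=14$ the rate is $n^{-1/9}$ for generic $\alpha$, $n^{-1/11}$ for $\alpha=\pm1$, and $n^{-1/35}$ for $\alpha=0$.

### The Rate When the Skewness Varies with the Scale

**Theorem 2.** Assume Condition 1, and let $q$ be given by (3).

(i) Under Condition 2,
$$n^{-1/q'}\lesssim R_n\lesssim n^{-1/q},\qquad q'=\max_{1\le s\le p}\min\{2m_s+1,\ 4\lfloor p/s\rfloor-2\}.$$
Here $q-2\le q'\le q\le4\sqrt p$. If some $S\in\mathcal S$ has at least $p$ shapes, then $q\ge\lfloor\sqrt{8p+4}\rfloor-1$.

(ii) Assume Condition 2 or 3, and suppose that the shapes in each $S$ have a common skewness, which may depend on $S$. Then $R_n\asymp n^{-1/q}$. The same minimax rate holds for estimating only the location distribution $\sum_k\pi_k\delta_{\xi_k}$.

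The exact rates also hold for the distance $D(G,G')=\int|G(\theta)-G'(\theta)|e^{-|\theta|}d\theta$ between distribution functions used in [2]. Indeed, coupling gives $D\lesssim W$. Integrating only over a unit square of $(\omega,\alpha)$ above all admissible values bounds $D$ below by a multiple of the Wasserstein distance between the location distributions.

The upper bounds rest on the next theorem. Let $H_G$ be the distribution function of $f_G$, let $h(f,g)=\|\sqrt f-\sqrt g\|_2$, and write $\operatorname{osc}_IH=\sup_IH-\inf_IH$.

**Theorem 3.** Assume Condition 1 and one of Conditions 2 and 3. There is $\kappa>0$ such that, for all distinct $G,G'\in\Gamma$, with $w=W(G,G')$ and $H=H_G-H_{G'}$, at least one of the following holds.

(a) $\|H\|_\infty\ge\kappa w^{q/2}$.

(b) Some interval $I$ of length $\ell\ge\kappa w$ is at distance at most $\ell/\kappa$ from a location of $G$ and from a location of $G'$, and satisfies $\operatorname{osc}_IH\ge\kappa\,\ell\,w^{(q-1)/2}$.

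In particular,
$$h(f_G,f_{G'})\gtrsim W(G,G')^{q/2}\quad\text{for all }G,G'\in\Gamma.\tag{4}$$

## THE MINIMUM DISTANCE AND PENALIZED ESTIMATORS

Alternative (b) shows that short intervals need to be examined only near the fitted locations. This lets us avoid a logarithmic loss. Let $H_n$ be the empirical distribution function and $\delta=n^{-1/q}$. Define

$$\Lambda_n(G)=\delta^{-1/2}\|H_n-H_G\|_\infty+\max_{k\le p}\ \sup_{r\ge\delta}\frac{\operatorname{osc}_{[\xi_k-r,\xi_k+r]}(H_n-H_G)}{r}.\tag{5}$$

This is a continuous function of the vector $(\pi_k,\xi_k,\sigma_k)_{k\le p}$, which ranges over a compact set. Let $\hat G_n$ be a measurable minimizer.

Let $\tilde G_n$ maximize over the same set the penalized log-likelihood of [2],

$$\sum_{i=1}^n\log f_G(Y_i)-a_n\sum_{k=1}^p\Big(\frac{s_n^2}{\omega_k^2}+\log\frac{\omega_k^2}{s_n^2}\Big)-b_n\sum_{k=1}^p\big(\alpha_k^2-\log(1+\alpha_k^2)\big),$$

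where $s_n^2$ is the sample variance and $a_n,b_n\ge0$.

**Theorem 4.** Under the assumptions of Theorem 3:

(i) $\sup_{G\in\Gamma}E_GW(\hat G_n,G)\lesssim n^{-1/q}$.

(ii) If $a_n+b_n=O(\log n)$, then $\sup_{G\in\Gamma}E_GW(\tilde G_n,G)\lesssim(\log n/n)^{1/q}$.

## DISCUSSION

Skewing a normal mixture adds singularities [8]. Skewing a Laplace mixture with separated scales has the opposite effect on the worst case: the exponent falls from order $p$ to order $\sqrt p$. All rates are for fixed $p$ and $\mathcal S$, and the constants are not claimed to be uniform as $\alpha\to0$ or $\rho\to0$.

Some restriction on the shapes is needed. On the unrestricted space $G$ is not identifiable, because $K_{(\lambda,\eta)}+K_{(\lambda,-\eta)}=2K_{(\lambda,0)}$. Even for fixed $\alpha$, the kernel is smooth in its scale, so merging scales allow the usual construction [4] behind the lower bound $n^{-1/(4p-2)}$.

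We leave two questions open. One is whether the location distribution alone obeys a square-root law for $\alpha\ne0$ when scales may merge. The other is the exact exponent in Theorem 2(i) when $q'<q$.

## APPENDIX

We use the standard fact that functions $e^Q$, whose polynomial exponents differ pairwise by nonconstant polynomials, are linearly independent over the polynomials.

### Proof of Lemma 1

The space $\mathcal M$ is stable under differentiation and under multiplication by exponentials. Modulo $\mathcal M$, the factors $\Phi$ behave as constants under differentiation.

Suppose $P_1\ne0$. After multiplying by $e^{\lambda_1y}$ we may assume $\lambda_1=0$. A high power of $\prod_{\lambda_k\ne0}(\partial+\lambda_k)$ removes the terms with $\lambda_k\ne0$ and preserves the degrees of the other $P_k$. Differentiating as many times as the largest remaining degree gives

$$\sum_{k:\lambda_k=0}\beta_k\Phi(\eta_k(y-\xi_k))\in\mathcal M,$$

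with constants $\beta_k$ that are not all zero. Differentiate once more and compare the coefficients of $\phi(\eta_k(y-\xi_k))$. We obtain $\beta_k\eta_k=R'-\eta_k^2(y-\xi_k)R$ for some polynomial $R$. Comparing degrees gives $R=0$, so every $\beta_k$ is zero, a contradiction. ∎

### Proof of Lemma 2

(i) Let the atoms be $x_1<\dots<x_N$, and let $M$ be the maximum on the right. Then $|F(x_N)|\le M$.

Fix $k<N$ and put $\ell=x_{k+1}-x_k$. Interpolate the indicator of $(-\infty,x_k]$ at the atoms. A divided difference of order $i\ge1$ on consecutive atoms vanishes unless those atoms straddle the gap. In that case its recursion divides by at least $\ell$. By induction it is bounded by $(2/\ell)^i$.

Integrating the Newton polynomial against $\nu$ gives $|F(x_k)|\le C\ell^{1-N}M$. Since $|F|\le1$, we get $(\ell|F(x_k)|)^{N-1}\le CM$. Summing the contributions of the gaps and of $[x_N,B+1]$ proves (i).

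(ii) Write $\nu=a\delta_x+b\delta_{x'}$ with $x<x'$, and again let $M$ be the maximum on the right. Integrating $\sinh\lambda(\xi-x')$ gives $|a|(x'-x)\le CM$. Integrating $\cosh\lambda(\xi-x')$ then gives $|a+b|\le CM$. ∎

### Proof of Lemma 3

(i) We have $J_\sigma(0)=0$. By (2) and the Vandermonde determinant, the derivatives of $\sum_jc_jJ_{\sigma_j}$ of orders $1,3,\dots,2s-1$ cannot all vanish at $0$. Making those of orders $1,\dots,s-1$ vanish imposes only $s-1$ linear equations.

(ii) The coefficient of $x^{e_i}$ is a nonzero multiple of $\sum_jc_j\lambda_j^{e_i+1}$, and no other powers occur. Generalized Vandermonde determinants with increasing positive nodes and increasing exponents are positive. Hence the first $s$ of these sums cannot all vanish. The vanishing of the first $s-1$ determines $c$ up to a factor, and Cramer's rule gives the alternating signs. Adjoining the row with exponent $0$ shows that $\sum_jc_j\ne0$. ∎

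### Proof of Theorem 1

Apply Theorem 2. Lemma 3 gives $m_s=e_s(\alpha)$ for $s\le p$, and $e_s(0)=2s-1$. This proves (i) and (iii).

The odd Taylor coefficients of $\sinh(x)\Phi(\alpha x)$ never vanish. The coefficient of $x^{2i}$ is

$$\frac1{\sqrt{2\pi}}\sum_{l=0}^{i-1}\frac{(-1)^l\alpha^{2l+1}}{2^l\,l!\,(2l+1)\,(2i-2l-1)!}.$$

The sum is a nonzero polynomial in $\alpha$ with rational coefficients. Outside a finite set of algebraic numbers we therefore have $e_s(\alpha)=s$ for all $s\le p$. Part (ii) then follows from the identity

$$\max_{1\le s\le p}\min\{2s+1,\ 2\lfloor2p/s\rfloor-2\}=\lfloor\sqrt{8p+4}\rfloor-1.\tag{6}$$

To prove (6), note that an integer $k\ge2$ is at most the left side exactly when $\lfloor k/2\rfloor(\lceil k/2\rceil+1)\le2p$. This product equals $\lceil(k+1)^2/4\rceil-1$, so the condition is $(k+1)^2\le8p+4$. ∎

### Proof of Theorem 2

Lemma 3 gives $q\le\max_s\min\{4s,4p/s\}\le4\sqrt p$ under Condition 2. With (6) it also gives the stated lower bound on $q$. The inequalities $\lfloor2p/s\rfloor-1\le2\lfloor p/s\rfloor\le\lfloor2p/s\rfloor$ give $q-2\le q'\le q$. The upper bounds on the risk are Theorem 4(i).

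For the lower bounds we use Le Cam's two-point inequality [11]. If $nh^2(f_G,f_{G'})\le1/4$, then the minimax risk for any pseudometric loss is at least one quarter of the distance between $G$ and $G'$. To prove a lower bound $n^{-1/k}$, it thus suffices to find, for all small $d$, a pair at distance $\gtrsim d$ with $h^2\lesssim d^k$.

Given $s$, choose shapes $\sigma_j$ in one $S$ and a vector $c$ with $m(c)=m_s=:m$. Discard the zero entries of $c$. Put $J=\sum_jc_jJ_{\sigma_j}$, so that $J(x)=O(|x|^m)$ near $0$.

*The skew case.* For $r\ge1$, normalize $c$ by $2^{r-1}\sum_j|c_j|=1$. Let $G$ and $G'$ be the positive and negative parts of

$$\sum_j\sum_{k=0}^r c_j(-1)^k\binom rk\delta_{(kd,\sigma_j)}.\tag{7}$$

For a single shape this is the familiar finite difference construction; see, for example, [7]. Both parts are probability measures. For small $d$ their supports are at least $d$ apart, so $W(G,G')\ge d$.

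The function $f=f_G-f_{G'}$ is the $r$th backward difference, with step $d$, of

$$\sum_jc_jK_{\sigma_j}=\sum_jc_jK_{\sigma_j}^-+J\,1_{(0,\infty)}.$$

The first sum on the right is smooth, so $|f|\lesssim d^r+d^m$ on $[0,rd]$.

From $\phi(z)\lesssim(1+|z|)\Phi(z)$ we get $|K_\sigma^{(i)}(x)|\lesssim(1+|x|)^iK_\sigma(x)$ for $x\ne0$. Using this with $i=r$ and $i=1$, we find for $y\notin[0,rd]$ that

$$|f(y)|\lesssim d^r(1+|y|)^re^{Cd|y|}\sum_jK_{\sigma_j}(y).$$

Also $f_G+f_{G'}\gtrsim\sum_jK_{\sigma_j}$. Hence, for small $d$,

$$h^2\le\int\frac{f^2}{f_G+f_{G'}}\lesssim d^{2r}+d^{2m+1}.\tag{8}$$

Take $r=2\lfloor p/s\rfloor-1$. Each of $G,G'$ then has at most $s(r+1)/2\le p$ atoms. Optimizing over $s$ proves the lower bound in (i).

If the skewness is common, take $r=\lfloor2p/s\rfloor-1$ instead. By Lemma 3(ii), the signs in (7) form a chessboard pattern. Each part therefore has at most $\lceil s(r+1)/2\rceil\le p$ atoms, and (8) gives the exponent $q$. The distribution functions of the locations differ by $\sum_jc_j\ne0$ on $(0,d)$. So the location distributions are also at distance $\gtrsim d$.

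*The Laplace case.* Take $s=\lfloor2p/3\rfloor$ and the signed measure

$$\sum_jc_j\{\delta_{(-d,\sigma_j)}-2\cosh(\lambda_jd)\,\delta_{(0,\sigma_j)}+\delta_{(d,\sigma_j)}\}.$$

Each bracket annihilates $e^{\pm\lambda_j\xi}$. The corresponding signed mixture $f$ therefore vanishes outside $[-d,d]$ and equals $J(d-|y|)=O(d^m)$ inside.

The positive and negative parts have at most $\lceil3s/2\rceil\le p$ atoms each. Their masses $A,A'$ tend to $2\sum_j|c_j|$, and $A-A'=\int f=O(d^{m+1})$. Normalize them to obtain $G$ and $G'$. Then

$$f_G-f_{G'}=f/A+(A'/A-1)f_{G'},$$

so $h^2\lesssim d^{2m+1}=d^q$. On $(-d,0)$ the difference between the distribution functions of the locations tends to $\sum_jc_j/(2\sum_j|c_j|)\ne0$. Both distances are therefore $\gtrsim d$. ∎

### Proof of Theorem 3

Suppose that for each integer $t\ge1$ some pair $G,G'$ violates both (a) and (b) with $\kappa=1/t$. We suppress the index $t$ and pass to subsequences freely. Put $f=f_G-f_{G'}$ and $\varepsilon=\|H\|_\infty$. Then

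$$\varepsilon=o(w^{q/2}),\quad\text{and in particular}\quad\varepsilon=o(w).\tag{9}$$

We shall show that (b) holds along a subsequence with a fixed $\kappa>0$, which is a contradiction.

By Condition 1, we may assume that the shape sets of $G$ and $G'$ converge, element by element, to sets $S,S'\in\mathcal S$. Index the shapes in $S\cap S'$ as $\bar\sigma_j$, and write

$$G=\sum_j\mu_j\otimes\delta_{\sigma_j}+U,\qquad G'=\sum_j\mu_j'\otimes\delta_{\sigma_j'}+U'.$$

Here $\sigma_j,\sigma_j'\to\bar\sigma_j$. The shapes of $U$ converge to points of $S\setminus S'$, and those of $U'$ to points of $S'\setminus S$. Put $\nu_j=\mu_j-\mu_j'$. We may assume that the number $N_j$ of atoms of $\nu_j$ is constant, and we have $\sum_jN_j\le2p$. Then

$$f=g+\sum_j(K_{\sigma_j}-K_{\sigma_j'})*\mu_j'+f_U-f_{U'},\qquad g=\sum_jK_{\sigma_j}*\nu_j.\tag{10}$$

**Step 1: information in the tails.** Under Condition 2 put $M_j=\max_{i<2p}|\int\xi^id\nu_j|$. Under Condition 3 put $M_j=\max_\pm|\int e^{\pm\lambda_j\xi}d\nu_j|$. Writing $|\mu|$ for total mass, we claim that

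$$\Delta:=\sum_jM_j+\sum_j|\mu_j'|\,|\sigma_j-\sigma_j'|+|U|+|U'|=O(\varepsilon).\tag{11}$$

If not, then $\varepsilon/\Delta\to0$ along a subsequence. We may also assume

$$\frac{|\mu_j'|(\sigma_j-\sigma_j')}{\Delta}\to v_j,\qquad\frac{\mu_j'}{|\mu_j'|}\to\bar\mu_j,\qquad\frac U\Delta\to\bar U,\qquad\frac{U'}\Delta\to\bar U'.$$

The limit measures are nonnegative and finitely supported. If $\mu_j'=0$, let $\bar\mu_j$ be any point mass.

First assume Condition 2. Newton interpolation at the atoms $x_1,\dots,x_{N_j}$ of $\nu_j$ gives

$$\int\psi\,d\nu_j=\sum_{i=1}^{N_j}\psi[x_1,\dots,x_i]\int\prod_{l<i}(\xi-x_l)\,d\nu_j(\xi).$$

The integrals on the right are $O(M_j)$. Hence $\nu_j/\Delta$ converges along a subsequence to a finitely supported distribution $T_j$. This convergence also holds against test functions that converge in $C^{2p}[-B,B]$. By the definition of $\Delta$, the limits $T_j,v_j,\bar U,\bar U'$ are not all zero.

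On the half-line $\pm y>B$, the function $f/\Delta$ converges locally uniformly to

$$\sum_jK^\pm_{\bar\sigma_j}*T_j+\sum_j(v_j\cdot\nabla_\sigma K^\pm_{\bar\sigma_j})*\bar\mu_j+\int K^\pm_\sigma(y-\xi)\,d(\bar U-\bar U').\tag{12}$$

Since $H/\Delta\to0$ uniformly, (12) vanishes on that half-line. By analyticity it vanishes on $\mathbb R$.

Apply Lemma 1, using $\Phi(\eta x)=1-\Phi(|\eta|x)$ for $\eta<0$. Two different limit shapes can share $(\lambda,|\eta|)$ only if they are $(\lambda,\eta)\in S\setminus S'$ and $(\lambda,-\eta)\in S'\setminus S$. Their coefficients then have the same sign. Hence $\bar U=\bar U'=0$.

The contribution to (12) of one index $j$ and one support point $\xi$ is

$$P(\partial)K^\pm(x)+a\,v\cdot\nabla_\sigma K^\pm(x),\qquad x=y-\xi,\quad a=\bar\mu_j\{\xi\}.\tag{13}$$

Here we have dropped the index $j$, and the polynomial $P$ represents $T_j$ at $\xi$. Expression (13) has the form $e^{\mp\lambda x}\{P_1(x)\Phi(\eta x)+P_2(x)\phi(\eta x)\}$ with polynomials $P_1,P_2$. Lemma 1 gives $P_1=0$. By Condition 2, the Gaussian exponents of different pairs $(j,\xi)$ differ by nonconstant polynomials. So every $P_2$ is also zero, and (13) vanishes for both signs.

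Direct differentiation gives

$$\partial_\lambda K^\pm=(\lambda^{-1}\mp x)K^\pm,\qquad\partial_\eta K^\pm=-\eta^{-3}(\partial\pm\lambda)^2K^\pm.$$

The coefficient of $x\Phi(\eta x)$ in (13) shows that $av_\lambda=0$. The functions $\Phi,\phi,\phi',\dots$ are linearly independent, so no nonzero differential operator with constant coefficients annihilates $K^\pm$. Therefore

$$P(z)=av_\eta\eta^{-3}(z+\lambda)^2=av_\eta\eta^{-3}(z-\lambda)^2.$$

This forces $av_\eta=0$ and $P=0$. Thus all $T_j$ and $v_j$ vanish, a contradiction.

Now assume Condition 3. The limit shapes have distinct values of $\lambda$. Along a subsequence, the limit of $f/\Delta$ on each tail is an exponential polynomial, and it must vanish. The exponentials belonging to shapes outside $S\cap S'$ give $\bar U=\bar U'=0$ by positivity. The coefficient of $ye^{\mp\bar\lambda_jy}$ gives $v_j=0$. The remaining coefficients give $M_j/\Delta\to0$. This is again a contradiction, and (11) is proved.

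**Step 2: few shapes carry the error.** Let $F_j$ be the distribution function of $\nu_j$, so that $|F_j|\le1$. Put $u=\sum_j\|\nu_j\|_*$, which is bounded. Kantorovich duality and integration by parts give $w\lesssim u+\Delta$. By (9)–(11),

$$w\lesssim u,\qquad\varepsilon=o(u^{q/2}),\qquad\|f-g\|_\infty=O(\varepsilon).\tag{14}$$

Assume that every ratio $\|\nu_j\|_*/u$ converges. Call $j$ *active* if the limit is positive, and let $s\ge1$ be the number of active indices. We claim that

$$2m_s+1\le q.\tag{15}$$

Under Condition 2, Lemma 2(i) and (11) give $u^{\max(N_j-1,1)}=o(u^{q/2})$ for each active $j$. Hence $2N_j-2>q$ for these $j$, and in particular $s\le p$. Some active $j$ has $N_j\le\lfloor2p/s\rfloor$, so $2\lfloor2p/s\rfloor-2>q$. Definition (3) now forces (15).

Under Condition 3, Lemma 2(ii) shows that an index with $N_j\le2$ has $\|\nu_j\|_*=O(\varepsilon)=o(u)$. Every active index therefore has $N_j\ge3$. Thus $s\le\lfloor2p/3\rfloor$, and (15) follows.

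**Step 3: part of the error lies on a short gap.** The atoms of all the $\nu_j$ divide $[-B,B+1]$ into at most $2p+1$ gaps. The vector $F=(F_j)$ is constant on each gap. We may assume that the number of gaps is constant and that their endpoints converge. We may also assume that $\ell F/u$ converges for each gap, where $\ell$ is its length. We claim that some gap $I$ satisfies

$$\ell\to0,\qquad\ell F/u\to c\ne0.\tag{16}$$

Otherwise the functions $F_j/u$ converge in $L^1[-B,B+1]$ to step functions that are not all zero. These are the distribution functions of finitely supported signed measures $\bar\nu_j$.

We have $g=\sum_jK_{\sigma_j}'*F_j$, and $F_j$ is zero to the left of $-B$ and constant to the right of $B$. So $g/u$ converges boundedly to the continuous function $\sum_jK_{\bar\sigma_j}*\bar\nu_j$. By (14), this function has integral zero over every bounded interval, so it vanishes.

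By (2), its derivative of order $2i-1$ jumps at $\xi$ by $-\sum_j\bar\lambda_j^{2i}\bar\nu_j\{\xi\}$. The $\bar\lambda_j$ are distinct, so every $\bar\nu_j$ is zero. This contradiction proves (16).

Since $\ell|F_j|\le\|\nu_j\|_*$, the vector $c$ is supported on the active indices. Since $|F_j|\le1$, we also have $\ell\gtrsim u\gtrsim w$.

**Step 4: the cusps are visible on this gap.** Let $i=m(c)$, computed for the shapes $\bar\sigma_j\in S$. By (15), $1\le i\le m_s\le(q-1)/2$. For $y$ inside $I$, integration by parts gives

$$g^{(i)}(y)=\sum_jJ_{\sigma_j}^{(i)}(0)F_j(y)+\sum_j\int K_{\sigma_j}^{(i+1)}(y-\xi)F_j(\xi)\,d\xi,$$

where $K^{(i+1)}$ is the ordinary derivative away from $0$.

These derivatives are uniformly bounded in $L^1$ and $L^\infty$, and $|F_j|\le u$ on $[B,\infty)$. So the last sum is $O(u)$. By (16), uniformly inside $I$,

$$\frac\ell u\,g^{(i)}(y)\to\sum_jc_jJ_{\bar\sigma_j}^{(i)}(0)\ne0.$$

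Take the $(i+1)$th difference of a primitive of $g$ across $I$, with step $\ell/(i+1)$. By the mean value theorem its absolute value is $\gtrsim u\ell^i$. It is at most $2^i$ times the oscillation of that primitive on $I$. Moreover,

$$u\ell^i\gtrsim\ell u^i\gtrsim\ell u^{(q-1)/2}.$$

By (14), replacing $g$ with $f$ changes the oscillation by $O(\varepsilon\ell)=o(\ell u^{(q-1)/2})$. Hence $\operatorname{osc}_IH\gtrsim\ell w^{(q-1)/2}$.

**Step 5: the gap is close to both supports.** Choose $j$ with $c_j\ne0$ and put $L=4/|c_j|$. For large $t$ we have $|F_j|\ge|c_j|u/(2\ell)$ on $I$. The two intervals of length $L\ell$ adjacent to $I$ lie in $(-\infty,B+1)$, and the integral of $|F_j|$ over each is at most $u$. Each therefore contains a point at which $|F_j|\le|c_j|u/(4\ell)$.

It follows that $F_j$ has both an upward and a downward jump within distance $L\ell$ of $I$. An upward jump is at a location of $G$, and a downward jump is at a location of $G'$. So (b) holds with a fixed $\kappa>0$, which is the required contradiction.

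Finally we prove (4). In case (a), use $\|H\|_\infty\le h$. In case (b), the densities are uniformly bounded, so the Cauchy–Schwarz inequality gives $\operatorname{osc}_IH\lesssim h\sqrt\ell$. Thus $h\gtrsim\sqrt\ell\,w^{(q-1)/2}\gtrsim w^{q/2}$. ∎

### Proof of Theorem 4

(i) Let $G$ be the true distribution. For an interval $I$, condition on the number of observations in $I$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality [12]. Adding the binomial fluctuation of that number gives

$$E\operatorname{osc}_I(H_n-H_G)\lesssim\sqrt{P_G(I)/n}\lesssim\sqrt{|I|/n}.$$

Also $E\|H_n-H_G\|_\infty\lesssim n^{-1/2}$. Summing over the radii $2^k\delta$ in (5), we obtain $E\Lambda_n(G)\lesssim(n\delta)^{-1/2}=\delta^{(q-1)/2}$. So $Z=\Lambda_n(G)/\delta^{(q-1)/2}$ has uniformly bounded mean.

Put $w=W(\hat G_n,G)$, suppose $w\ge\delta$, and apply Theorem 3. Recall that $\Lambda_n(\hat G_n)\le\Lambda_n(G)$. In case (a),

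$$\kappa w^{q/2}\le2\delta^{1/2}\Lambda_n(G)=2Z\delta^{q/2}.$$

In case (b), put $r=(1+1/\kappa)\ell\ge\delta$. The interval $I$ lies in an interval of radius $r$ about a location of $G$, and in another about a location of $\hat G_n$. Hence

$$\kappa\ell w^{(q-1)/2}\le2r\Lambda_n(G)=2rZ\delta^{(q-1)/2}.$$

Since $q\ge3$, both cases give $w/\delta\le CZ$. So $w\le\delta(1+CZ)$ always, which proves (i).

(ii) We use the usual bracketing argument, as in [13]. The density $f_{G'}(y)$ is Lipschitz in the parameter vector, with constant $Ce^{-|y|/C}$. Cover the parameter set by at most $n^C$ cells of diameter $1/n$. The supremum $\bar f$ of the densities in a cell satisfies $\int(\bar f-f_{G'})\le C/n$ for each $G'$ in that cell.

If the cell contains some $G'$ with $h^2(f_{G'},f_G)\ge A\log n/n$, then

$$\int\sqrt{\bar ff_G}=\frac12\Big(\int\bar f+1-h^2(\bar f,f_G)\Big)\le1+\frac Cn-\frac{A\log n}{4n}.$$

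The penalty varies over the parameter set by at most $C\{a_n(1+s_n^2)+b_n\}$. By Chebyshev's inequality, this is at most $A_0\log n$ with probability $1-O(1/n)$, uniformly in $G$, for some constant $A_0$. On that event the likelihood ratio of $\tilde G_n$ to $G$ is at least $n^{-A_0}$.

For each cell of the above kind, Markov's inequality applied to the square root gives

$$P_G\Big(\prod_i\frac{\bar f(Y_i)}{f_G(Y_i)}\ge n^{-A_0}\Big)\lesssim n^{A_0/2-A/4}.$$

For large $A$, a union bound shows that $h^2(f_{\tilde G_n},f_G)\le A\log n/n$ with probability $1-O(1/n)$. Inequality (4) and the boundedness of $W$ complete the proof. ∎
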